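\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{result}{Result}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\AND}{\mathsf{and}}
\newcommand{\OR}{\mathsf{or}}
\newcommand{\NOT}{\mathsf{not}}
\newcommand{\Hit}{\mathrm{Hit}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\myparagraph}[1]{\paragraph*{#1.}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Compiling Bounded-Treewidth Circuits to d-SDNNFs:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many tasks that are hard on Boolean circuits become easy once the circuit is
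compiled to a deterministic structured decomposable negation normal form
(d-SDNNF). Amarilli, Monet and Senellart proved that a circuit over $\AND$,
$\OR$ and $\NOT$, of arbitrary fan-in and given with a tree decomposition~$T$
of width~$k$, can be compiled in time $O(|T|\times 2^{(4+\epsilon)k})$. We give
a short, self-contained proof of this theorem. It rests on two identities, one
for the union of two parts of the circuit with no wire between them, and one for
adding a gate to a part. Each identity is a case distinction, so it gives
correctness and determinism at once. Direct counting yields the exponent
$(3+\epsilon)k$, and an optional refinement lowers it to $(2+\epsilon)k$.
\end{abstract}

\section{Introduction}

One way to find the probability of a query on a probabilistic database is to
describe the query result by a Boolean circuit, and then to rewrite this circuit
in a form from which probabilities can be read off~\cite{SORK11}. The circuits
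that arise can sometimes be shown to have small treewidth~\cite{JS12}, and
d-SDNNFs~\cite{PD08} are a convenient form to aim for. The main upper bound of
Amarilli, Monet and Senellart~\cite[Theorem~5]{AMS18} links the two: the
rewriting takes time linear in the size of a tree decomposition and singly
exponential in its width.

Their algorithm works on a nice tree decomposition. It guesses the values of the
gates in each bag and records which guesses still await a justification. Its
analysis is a sequence of eight lemmas, most of them about the \emph{traces} of
the compiled circuit, and determinism comes last, by an infinite descent that
compares two traces. The journal version~\cite{ACMS20} follows the same approach.

Our first contribution, stated in Section~\ref{sec:result} and proved in
Section~\ref{sec:proof}, is a proof that needs no traces, no justification of
guesses, and no normal form for the decomposition. It also gives a smaller
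exponent than the $(4+\epsilon)k$ of~\cite{AMS18}:

\begin{result}[Theorem~\ref{thm:main}]
For every $\epsilon>0$, a Boolean circuit given with a tree decomposition $T$ of
width~$k$ can be compiled to a d-SDNNF, together with a v-tree, in time
$O(|T|\times 2^{(3+\epsilon)k})$.
\end{result}

The idea is to take a set of gates, impose arbitrary values on its neighbors,
and evaluate it as an ordinary circuit. We then ask which neighbors receive from
the set a value that would decide them, such as a $1$ sent to an $\OR$-gate.
Whether or not the imposed values are the true ones, this question has exactly
one answer, so a disjunction over the possible answers is deterministic. When a
neighbor joins the set, we have to find its actual value. This is easy because
\emph{a gate has no influence on its own inputs}.

Two ingredients come from earlier work. Cutting a circuit at a bag and treating
the gates of the bag as new inputs is done by Bova and
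Szeider~\cite[Lemma~1]{BS17}, following Jha and Suciu~\cite{JS12}. They record
the behavior of a part under all imposed values at once, which gives a doubly
exponential bound. Indexing the compiled gates by one valuation and one subset
of a bag is due to~\cite{AMS18}, as is the use of deciding (``strong'') values.
What we add is to define the function of each compiled gate in advance, by plain
evaluation, so that the analysis reduces to two local identities.

Our second contribution (Section~\ref{sec:faster}) is to regroup the terms of
one identity, which halves the exponent of~\cite{AMS18}:

\begin{result}[Theorem~\ref{thm:faster}]
On the same input, and for every $\epsilon>0$, the compilation can be done in
time $O(|T|\times 2^{(2+\epsilon)k})$.
\end{result}

Section~\ref{sec:prelim} fixes the definitions, and Section~\ref{sec:result}
discusses the other known approaches. The lower bounds of~\cite{AMS18} are
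separate results, which we do not revisit.

\section{Preliminaries}
\label{sec:prelim}

\myparagraph{Circuits}
A \emph{Boolean circuit} $C$ is a directed acyclic graph of \emph{gates} and
\emph{wires} with a distinguished output gate. If $(h,g)$ is a wire, then $h$ is
an \emph{input} of~$g$, and the two gates are \emph{neighbors}. Each gate is a
variable (with no input), a $\NOT$-gate (with one input), or an $\AND$-gate or
$\OR$-gate (with any number of inputs). An empty $\AND$ is~$1$ and an empty
$\OR$ is~$0$. The size $|C|$ counts gates and wires. A \emph{valuation} of a set
is a map from it to $\{0,1\}$. Every gate \emph{captures} a Boolean function of
the variables in the usual way, and circuits are \emph{equivalent} when their
output gates capture the same function.

\myparagraph{Tree decompositions}
A \emph{tree decomposition} of $C$ is a rooted tree $T$ whose $|T|$ nodes, the
\emph{bags}, are labeled by sets of gates. Any two neighbors must share a bag,
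and the bags that contain a given gate must form a non-empty connected subtree.
We use the same letter for a bag and its label. The \emph{width} of~$T$ is the
largest size of a bag minus one, and the \emph{treewidth} of~$C$ is the least
width of a tree decomposition.

\myparagraph{d-SDNNFs}
A \emph{v-tree} over a set of variables is a rooted ordered binary tree whose
leaves are these variables. One of its nodes \emph{structures} a gate
$\AND(p,q)$ if the variables with a path to~$p$ lie in its left subtree and
those with a path to~$q$ lie in its right subtree. A disjunction is
\emph{deterministic} if no valuation satisfies two of its terms. We use
\emph{d-SDNNFs} of the following form: $\NOT$-gates are applied only to
variables, all $\OR$-gates are deterministic, and all $\AND$-gates are binary
and structured by nodes of one v-tree. These are d-SDNNFs in the sense
of~\cite{AMS18}. When there is no variable, we allow a constant, with the empty
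v-tree. As in~\cite{AMS18}, running times are in the RAM model.

\section{Upper Bounds}
\label{sec:result}

The theorem that we reprove is the following.

\begin{theorem}[{\cite[Theorem~5]{AMS18}}]
\label{thm:ams}
Fix $\epsilon>0$. From a Boolean circuit $C$ and a tree decomposition $T$ of~$C$
of width~$k$, one can compute a d-SDNNF equivalent to~$C$, and a v-tree for it,
in time $O(|T|\times 2^{(4+\epsilon)k})$.
\end{theorem}

\myparagraph{Other approaches}
We know of two routes to a singly exponential bound besides that
of~\cite{AMS18,ACMS20}. The first passes through CNFs. Razgon and
Petke~\cite[Theorem~5]{RP13} take the Tseitin encoding of the circuit, bound its
incidence treewidth, compile it, and forget the auxiliary variables. They obtain
a decomposable NNF in time $O(9^k k^2|C|)$, and their statement includes neither
determinism nor structuredness. For these, one can use a compiler from CNFs to
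d-SDNNFs~\cite{BCMS15} and an argument that determinism survives the forgetting
of functionally determined variables (see~\cite{MW20,Der24}). This route is
short to describe because it leaves the dynamic programming to the CNF compiler.
Our proof consists of one such dynamic program, with no encoding before it and
no forgetting after it.

The second route is that of Capelli, Choi, Mengel, Mu\~noz and Van den
Broeck~\cite{CCMMV26}. They develop tree decision diagrams, with algorithms for
Boolean operations and minimization, and characterize minimal diagrams by
counting subfunctions. To treat circuits, they announce a bound of $3^{k+2}$ on
the \emph{factor width}, which counts the subfunctions at a node of the v-tree.
Our proof uses none of this theory. Moreover, for circuits as defined here, no
singly exponential bound on factor width holds in general.
Appendix~\ref{apx:fw}, on which nothing else depends, gives an example.

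\myparagraph{Our bound}
In the next section we prove the following, which implies
Theorem~\ref{thm:ams}.

\begin{theorem}
\label{thm:main}
From a Boolean circuit $C$ and a tree decomposition $T$ of~$C$ of width~$k$, one
can compute a d-SDNNF equivalent to~$C$, and a v-tree for it, in time
$O(|T|\times 8^k\times\poly(k))$. This is $O(|T|\times 2^{(3+\epsilon)k})$ for
every $\epsilon>0$.
\end{theorem}

If no decomposition is supplied, we can use Korhonen's algorithm~\cite{Kor21}.
Given an $n$-vertex graph and an integer~$k$, it takes time $2^{O(k)}n$ and
either returns a decomposition of width at most $2k+1$ or reports that the
treewidth exceeds~$k$. By trying $k=0,1,\dots$ in turn, we compile any circuit
$C$ of treewidth~$k$ in time $2^{O(k)}|C|$, which gives Result~1
of~\cite{AMS18}.

\section{Proof of the Upper Bound}
\label{sec:proof}

We define the functions to be compiled, prove two identities about them, and
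apply these identities along~$T$.

\myparagraph{Prerequisites}
Let $G$ be the set of gates of~$C$. We attach to the circuit one more $\OR$-gate
$o\notin G$, whose only input is the output gate of~$C$.

Call a wire \emph{active} if it carries $0$ into an $\AND$-gate, or carries $1$
into an $\OR$-gate or a $\NOT$-gate. The value of a non-variable gate depends
only on its type and on whether it receives an active wire.

The \emph{boundary} $\partial U$ of a set $U\subseteq G$ is the set of gates
outside~$U$, possibly including~$o$, that have a neighbor in~$U$.

\begin{definition}
Let $\nu$ be a valuation of the variables, let $U\subseteq G$, and let $\alpha$
be any valuation of~$\partial U$. To \emph{evaluate $U$ under~$\alpha$}, give
the gates of $\partial U$ their values in~$\alpha$, give the variables in~$U$
their values in~$\nu$, and compute the other gates of~$U$ in topological order.
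Let $\Hit(U,\alpha)$ be the set of gates of~$\partial U$ that then receive an
active wire from a gate of~$U$.
\end{definition}

We leave $\nu$ implicit, and write $[P]$ for the Boolean function of~$\nu$ that
tells whether $P$ holds. Thus $[\Hit(U,\alpha)=S]$ depends only on the variables
in~$U$. If the domain of $\alpha$ is larger than~$\partial U$, we restrict it
silently. Since $\partial G=\{o\}$ and no wire leaves~$o$, the function captured
by~$C$ is
\begin{equation}
\label{eq:goal}
[\Hit(G,\,o\mapsto 1)=\{o\}].
\end{equation}

\myparagraph{Two identities}
In both lemmas, $R$ ranges over the subsets of~$\partial U$.

\begin{lemma}[Union]
\label{lem:union}
Let $U,V\subseteq G$ be disjoint, with no wire between them. For every valuation
$\alpha$ and subset $S$ of $\partial(U\cup V)=\partial U\cup\partial V$, we have
\begin{equation}
\label{eq:union}
[\Hit(U\cup V,\alpha)=S]\;=
\bigvee_{\substack{R,\ R'\subseteq\partial V\\ R\cup R'=S}}
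[\Hit(U,\alpha)=R]\wedge[\Hit(V,\alpha)=R'],
\end{equation}
where only $R'$ is required to lie in $\partial V$, and the disjunction is
deterministic.
\end{lemma}

\begin{proof}
The sets $U$ and $V$ are evaluated independently, so
$\Hit(U\cup V,\alpha)=\Hit(U,\alpha)\cup\Hit(V,\alpha)$. For each~$\nu$, the
only pair $(R,R')$ that makes the conjunction true is
$(\Hit(U,\alpha),\Hit(V,\alpha))$.
\end{proof}

Next, let $g\in G\setminus U$, let $U'=U\cup\{g\}$, and let $\alpha$ be a
valuation of~$\partial U'$. Note that $\partial U\subseteq\partial U'\cup\{g\}$,
and that each input of~$g$ lies in~$U$ or in~$\partial U'$. For $c\in\{0,1\}$,
let $\alpha_c$ extend $\alpha$ by $g\mapsto c$, and let $A_c$ be the set of
gates of~$\partial U'$ that receive an active wire from~$g$ when $g$ has
value~$c$.

We write $\val_\alpha(R)$ for the value that $g$ computes when $U$ hits~$R$.
Precisely, if $g$ is a variable, this is~$\nu(g)$. Otherwise it is the constant
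given by the type of~$g$, where $g$ counts as receiving an active wire iff
$g\in R$ or $\alpha$ makes some wire from~$\partial U'$ to~$g$ active. So
$[\val_\alpha(R)=c]$ is a literal on~$g$ in the first case and a constant in the
second.

\begin{lemma}[Addition]
\label{lem:add}
For every $S\subseteq\partial U'$, we have
\begin{equation}
\label{eq:add}
[\Hit(U',\alpha)=S]\;=
\bigvee_{\substack{c,\ R\\ (R\setminus\{g\})\cup A_c=S}}
[\Hit(U,\alpha_c)=R]\wedge[\val_\alpha(R)=c],
\end{equation}
and the disjunction is deterministic.
\end{lemma}

\begin{proof}
Fix $\nu$, and let $d$ be the value of $g$ when $U'$ is evaluated
under~$\alpha$. Evaluating $U$ under~$\alpha_d$ gives the gates of~$U$ the same
values, so
\[
\Hit(U',\alpha)=(\Hit(U,\alpha_d)\setminus\{g\})\cup A_d
\qquad\text{and}\qquad
\val_\alpha(\Hit(U,\alpha_d))=d.
\]
As $C$ is acyclic, the value imposed on~$g$ does not affect the inputs of~$g$.
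Hence $\val_\alpha(\Hit(U,\alpha_c))=d$ for \emph{both} values of~$c$. It
follows that exactly one pair $(c,R)$ makes the conjunction true, namely
$(d,\Hit(U,\alpha_d))$. By the first equality above, this pair occurs in the
disjunction iff $\Hit(U',\alpha)=S$.
\end{proof}

\myparagraph{Construction}
A \emph{table} for $U$ is a d-SDNNF, with a v-tree over the variables in~$U$,
that has a gate capturing $[\Hit(U,\alpha)=S]$ for each valuation $\alpha$ and
subset $S$ of~$\partial U$. These gates are its \emph{entries}. If $U$ contains
no variable, the entries are stored as bits. The table for~$\emptyset$ is the
single bit~$1$.

Each identity builds a new table from old ones. Put $V=\{g\}$ in the case
of~\eqref{eq:add}, with a one-leaf v-tree if $g$ is a variable. In every term,
the left conjunct then uses only variables in~$U$, and the right conjunct only
variables in~$V$.
\begin{itemize}
\item If both sides have variables, create an $\AND$-gate for each term and an
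$\OR$-gate for each new entry. Join the two v-trees under a new root, which
structures all the new $\AND$-gates.
\item Otherwise, the conjuncts on one side are bits. Drop the terms that
contain a~$0$, erase the conjuncts that are~$1$, and keep the v-tree of the
other side. Each new entry is an $\OR$-gate over what remains, or a bit if
neither side has a variable.
\end{itemize}
By the lemmas, the new $\OR$-gates are deterministic and capture the required
functions. Negations occur only in literals, so the result is a table.

We now traverse $T$ bottom-up. For a bag~$b$, let $U_b$ be the set of gates
of~$G$ that occur only in the subtree rooted at~$b$. Let $b_1,\dots,b_r$ be the
children of~$b$, where $r\geq0$. The sets $U_{b_i}$ are pairwise disjoint and no
wire joins two of them, because gates from two of them share no bag. By
connectedness,
\begin{equation}
\label{eq:sep}
\text{a gate that occurs in the subtree rooted at $b_i$ belongs to $U_{b_i}$ or
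to~$b$.}
\end{equation}
So $U_b$ consists of the sets $U_{b_i}$ and of the gates whose topmost bag
is~$b$. To obtain its table, start from~$\emptyset$, take the union with each
$U_{b_i}$ by~\eqref{eq:union}, and then add the remaining gates one at a time
by~\eqref{eq:add}. At the root we have $U_b=G$, and we choose the
entry~\eqref{eq:goal} as the output gate. This gives a d-SDNNF equivalent
to~$C$, with its v-tree.

\myparagraph{Running time}
Every set whose table is used or built at~$b$ has its boundary inside
$b\cup\{o\}$. Indeed, neighbors in~$G$ share a bag. By~\eqref{eq:sep}, the
neighbors of gates of $U_{b_i}$ therefore lie in $U_{b_i}\cup b\cup\{o\}$, which
settles the unions. Likewise, the neighbors of gates of $U_b$ lie in
$\bigcup_i U_{b_i}\cup b\cup\{o\}$, which settles the additions.

Boundaries thus have size at most $k+2$. A union goes through at most $8^{k+2}$
triples $(\alpha,R,R')$, and an addition through at most $2\times4^{k+2}$
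triples $(\alpha,c,R)$. Each triple gives one term of one entry. It is handled
in time $\poly(k)$ if we keep, for each table, the list of its boundary gates
and an array of pointers to its entries, indexed by bit vectors. Old gates are
shared and never copied. When adding~$g$, we also scan its wires once to find
those that lead to the boundary. This costs $\poly(k)$ per wire, and $C$ has at
most $(k+1)^2|T|$ wires.

There are $|T|-1$ unions and $|G|\leq(k+1)|T|$ additions, so the total time is
$O(|T|\times8^k\times\poly(k))$. This proves Theorem~\ref{thm:main}, and hence
Theorem~\ref{thm:ams}.\qed

\section{Improving the Exponent}
\label{sec:faster}

The proof of Theorem~\ref{thm:ams} is complete, and this section is an optional
refinement. Additions already cost only $4^k\times\poly(k)$, and we can bring
unions down to the same cost.

\begin{theorem}
\label{thm:faster}
The running time in Theorem~\ref{thm:main} can be lowered to
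$O(|T|\times4^k\times\poly(k))$, which is $O(|T|\times2^{(2+\epsilon)k})$ for
every $\epsilon>0$.
\end{theorem}

Identity~\eqref{eq:union} is a covering product, familiar from dynamic
programming for dominating sets~\cite{AN02} and model counting~\cite{SS10}. The
usual fast algorithm for it~\cite{BHKK07} uses subtraction, which d-SDNNFs do
not have. We borrow only its idea of summing over one element at a time.

\begin{proof}
We first discard useless entries. The \emph{forced value} of a non-variable gate
is the value that it takes when it receives an active wire. Let $F(\alpha)$ be
the set of non-variable gates that $\alpha$ maps to their forced value. We build
only the entries with $S\subseteq F(\alpha)$, and these include~\eqref{eq:goal}.

Such entries need only entries of the same kind. In~\eqref{eq:union}, this is
because $R,R'\subseteq S$. In~\eqref{eq:add}, we have
$R\setminus\{g\}\subseteq S$, so $R\not\subseteq F(\alpha_c)$ can happen only if
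$g\in R$ and either $g$ is a variable or $c$ is not its forced value. In the
first case the left conjunct is always false, as $g$ has no input. In the second
case the right conjunct is false. We omit these terms.

Now consider a union. For each valuation $\alpha$ of $\partial(U\cup V)$ and all
$L\subseteq S\subseteq F(\alpha)$, let
\[
I^\alpha_{L,S}=[L\subseteq\Hit(V,\alpha)\subseteq S].
\]
We build these functions by increasing $|S\setminus L|$, as bits if $V$ has no
variable. If $L=S$, the function is an entry of the table for~$V$, or is~$0$
when $S\not\subseteq\partial V$. Otherwise, pick $h\in S\setminus L$.
Distinguishing whether $h\in\Hit(V,\alpha)$ gives the deterministic disjunction
\[
I^\alpha_{L,S}=I^\alpha_{L\cup\{h\},\,S}\vee I^\alpha_{L,\,S\setminus\{h\}}.
\]
For $R\subseteq S$, we have $R\cup R'=S$ iff
$S\setminus R\subseteq R'\subseteq S$. So we can replace~\eqref{eq:union} by
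\[
[\Hit(U\cup V,\alpha)=S]\;=
\bigvee_{R\subseteq S\cap\partial U}
[\Hit(U,\alpha)=R]\wedge I^\alpha_{S\setminus R,\,S}.
\]
This disjunction is deterministic because its left conjuncts exclude one
another, and its conjunctions are structured as before.

The functions $I^\alpha_{L,S}$ are indexed by triples $(\alpha,L,S)$ with
$L\subseteq S\subseteq F(\alpha)$, and so are the terms above, by taking
$L=S\setminus R$. Such a triple leaves four options for a non-variable boundary
gate: it is in~$L$, in $S\setminus L$, in $F(\alpha)\setminus S$, or
outside~$F(\alpha)$. It leaves two options for a variable, namely its value. We
can therefore enumerate and index the triples by strings of length at most $k+2$
over four letters, and a union takes time $4^k\times\poly(k)$.
\end{proof}

\section{Conclusion}

The compilation theorem of~\cite{AMS18} follows from two case distinctions on
the result of evaluating a part of the circuit with imposed boundary values.
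Determinism, the delicate point of the original proof, comes down to the fact
that a gate does not influence its own inputs. The same identities lead to a
dependency of $4^k\times\poly(k)$ on the width of the given decomposition. We do
not know whether the base~$4$ is optimal for circuits of unbounded fan-in.

\appendix

\section{Factor Width and Circuit Treewidth}
\label{apx:fw}

We justify the remark on factor width made in Section~\ref{sec:result}. The
\emph{subfunctions} of a Boolean function at a node of a v-tree are the
functions obtained by fixing all variables below that node. The \emph{factor
width}~\cite{BS17} is the largest number of subfunctions at a node, minimized
over v-trees. The \emph{hidden weighted bit} function $\mathrm{HWB}_n$ maps
$(x_1,\dots,x_n)$ to~$x_s$, where $s=x_1+\dots+x_n$ and $x_0=0$.

The lower bound below is not new. It adapts Bryant's argument for
OBDDs~\cite{Bry91}, and an exponential lower bound for this function is also
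shown in~\cite{CCMMV26}. We only combine it with a bound on treewidth.

\begin{proposition}
For $n=15q$ with $q\geq1$ an integer, the function $\mathrm{HWB}_n$ has a
circuit of treewidth $O(\log n)$, and its factor width is at least $2^{q}$.
Hence the factor width of circuits of treewidth~$k$ is not bounded by
$2^{O(k)}$.
\end{proposition}

\begin{proof}
The circuit has $n$ blocks of $O(\log n)$ gates each. Block~$i$ contains~$x_i$,
computes the binary digits of $s_i=s_{i-1}+x_i$ (where $s_0=0$), and computes
$x_i\wedge[s_n=i]$. The output is the disjunction of these $n$ conjunctions. Let
the $i$-th bag of a path contain block~$i$, the digits of $s_{i-1}$ and
of~$s_n$, and the output gate. This is a tree decomposition of width
$O(\log n)$.

Every v-tree has a node whose set $Y$ of variables has size $m$ with
$5q\leq m\leq10q$. At least $3q$ of these variables have their index in
$(q,14q]$. Split this range into three intervals of at most $5q$ integers each.
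One of them, say $[a,b]$, contains the indices of a set $Z\subseteq Y$ of $q$
variables. Put $w=\min(a,m-q)$. Then $q\leq w\leq m-q$ and
$[a,b]\subseteq[w,w+n-m]$.

By the first property, each of the $2^q$ valuations of~$Z$ extends to a
valuation of~$Y$ with exactly $w$ ones. Suppose that two of these differ on
$x_i\in Z$. By the second property, we can set exactly $i-w$ variables
outside~$Y$ to~$1$. The function then returns~$x_i$ in both cases, so the two
subfunctions are different.
\end{proof}

\end{document}
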